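# The oracle property of exponential squared loss estimation in partially linear spatial autoregressive models: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Shao, Wu and Zhao (2023) state an oracle theorem for a penalized exponential squared loss estimator in partially linear spatial autoregressive models. We show that the theorem is false as stated: in a Gaussian model satisfying its hypotheses, no sequence of local maximizers is consistent. We give a short proof of its conclusion under the premise on which the published argument relies, that the transformed observations are i.i.d. with a centred score. The proof uses one Taylor expansion and no preliminary rate of convergence. We then treat the spatial model itself, assuming i.i.d. symmetric errors, regularity conditions on the design and tuning, and a Householder QR decomposition unless the errors are normal. There the oracle property holds if $\rho_0\|W\|_F^2=o(\sqrt n)$, where $\rho_0$ is the spatial parameter and $W$ the weight matrix. For symmetric $W$ this condition is also necessary.

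**Keywords** Exponential squared loss · Spatial autoregression · Endogeneity · Adaptive LASSO · Oracle property

## 1 Introduction

Spatial autoregressive models let each response depend on a weighted average of neighbouring responses. Partially linear versions add a nonparametric covariate effect (Su and Jin 2010). For robust variable selection, Wang et al. (2013) introduced the exponential squared loss (ESL) in linear regression, and Song et al. (2021) applied it to parametric spatial models. Wang et al. (2023), henceforth WSWZ, combined it with the QR projection of Zhao et al. (2021). Their main result, Theorem 2, asserts that the resulting estimator is sparse and asymptotically normal.

However, the spatial lag is correlated with the errors. Lee (2002) showed that least squares can escape the resulting bias when each unit has many neighbours. Mutis et al. (2026), building on Tho et al. (2023) among others, point out that robust scores are biased too, and they correct the estimating equations. The criterion of WSWZ has no such correction, and their proof asserts without justification that its score is of order $\sqrt n$. We show that this assertion and the theorem both fail. **A proof of the theorem at its printed strength is therefore impossible**, and we prove corrected statements for the same estimator.

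WSWZ follow Fan and Li (2001), with separate expansions for the rate, for sparsity and for normality. Other routes use convexity followed by a separate selection argument (Zou 2006), or a primal–dual witness under restricted strong convexity (Loh and Wainwright 2017). We maximize the criterion once, over a ball centred at the predicted value of the estimator. Two directional derivatives then give existence, the rate, sparsity and the linear representation. Centring at the optimizer of the quadratic approximation is an idea from Hjort and Pollard (1993), who work with convex criteria. The derivative comparison that gives sparsity is from Lemma 1 of Fan and Li (2001).

Section 2 describes the estimator. Section 3 states the corrected theorems and their assumptions, Section 4 gives the counterexample, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

The model is
$$
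Y=\rho_0WY+X\beta_0+g(U)+\epsilon ,
$$
where $X$ is $n\times p$ with $p$ fixed, $\beta_0\ne0$, and $g(U)=(g(U_1),\dots,g(U_n))^T$ with $U_i\in[0,1]$. Let $S$ be the $n\times L$ matrix of B-splines evaluated at the $U_i$, with $K$ interior knots and $L=o(n)$. Put $N=n-L$. A QR decomposition of $S$ gives an orthogonal matrix $Q=(Q_1,Q_2)$, determined by $U$, whose last $N$ columns satisfy $Q_2^TS=0$. Set
$$
\tilde Y=Q_2^TY,\qquad \tilde Z=Q_2^T(WY,X),\qquad \theta=(\rho,\beta^T)^T .
$$
Rows are indexed by $i=L+1,\dots,n$, and all sums over $i$ have this range. The criterion is
$$
\ell(\theta)=\sum_i\exp\{-(\tilde Y_i-\tilde Z_i^T\theta)^2/\gamma_n\}-N\sum_{j=1}^{p+1}p_j(|\theta_j|).
$$
WSWZ use the adaptive LASSO, $p_j(t)=\lambda_jt$. The penalties and $\gamma_n$ may depend on $n$ and on the data.

Write $\psi_\gamma(t)=(2t/\gamma)e^{-t^2/\gamma}$, $\psi=\psi_{\gamma_0}$ and $r_i=\tilde Y_i-\tilde Z_i^T\theta_0$. The normalized score and negative Hessian at $(\theta_0,\gamma_0)$ are
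$$
T_n=N^{-1/2}\sum_i\psi(r_i)\tilde Z_i,\qquad H_n=N^{-1}\sum_i\psi'(r_i)\tilde Z_i\tilde Z_i^T .
$$

## 3 Large sample and oracle properties

Call coordinate $j$ *active* if $\theta_{0j}\neq0$. Subscripts 1 and 2 mark the active and inactive blocks, and $e_\rho$ is the unit vector of the coordinate $\rho$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. A *sequence of local maximizers* consists of estimators that locally maximize $\ell$ with probability tending to one. It has the *oracle property* if
$$
P(\hat\theta_{n2}=0)\to1,\qquad \sqrt N\,I_1(\hat\theta_{n1}-\theta_{01})\to_d \mathcal N(0,\Sigma_2),\tag{1}
$$
for the negative definite matrix $I_1$ and the covariance matrix $\Sigma_2$ specified below.

This is the conclusion of Theorem 2 of WSWZ, with "probability 1" read, as in Fan and Li (2001), as probability tending to one. Their display also contains penalty terms $\Sigma_1$ and $\Delta$. Their Assumption 7 makes $\Sigma_1$ and $\sqrt N\Delta$ both $o_p(1)$, so that display is equivalent to the second part of (1).

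We first use three conditions.

**Assumption A1.** $N^{-1}\sum_iE|\tilde Z_i|^3=O(1)$.

**Assumption A2.** $\sqrt n(\gamma_n-\gamma_0)=o_p(1)$ for some $\gamma_0>0$.

**Assumption A3.** Each $p_j$ is continuous on $[0,\infty)$ and differentiable on $(0,\infty)$. For every $M>0$,
$$
\sqrt N\sup_{|t-|\theta_{0j}||\le M/\sqrt N}|p_j'(t)|\to_p0\quad(j\text{ active}),\qquad
\sqrt N\inf_{0<t\le M/\sqrt N}p_j'(t)\to_p\infty\quad(j\text{ inactive}).
$$

A1 and A2 come from WSWZ. For the adaptive LASSO, A3 says that $\sqrt n\lambda_j$ tends in probability to $0$ for active $j$ and to $\infty$ for inactive $j$. This follows from their Assumptions 6 and 7. It also holds for their choice $\lambda_j=\log N/(N|\tilde\theta_j|)$ if the initial estimator $\tilde\theta$ is $\sqrt n$-consistent.

**Theorem 1** *Assume A1–A3, that $T_n=O_p(1)$, and that $H_{n,11}\to_pH$ with $H$ positive definite. Then a $\sqrt n$-consistent sequence of local maximizers exists, and every such sequence satisfies*
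$$
P(\hat\theta_{n2}=0)\to1,\qquad \sqrt N(\hat\theta_{n1}-\theta_{01})=H^{-1}T_{n1}+o_p(1).
$$

**Corollary 1** *Assume A1–A3. Let the rows $(\tilde Y_i,\tilde Z_i)$ be i.i.d. with a fixed law such that $E\psi(r_i)\tilde Z_i=0$ and $I(\theta_0,\gamma_0)=-E\psi'(r_i)\tilde Z_i\tilde Z_i^T$ is negative definite. Then a $\sqrt n$-consistent sequence of local maximizers exists. Every such sequence satisfies (1), with $I_1$ the active block of $I(\theta_0,\gamma_0)$ and $\Sigma_2=\operatorname{Cov}\{\psi(r_i)\tilde Z_{i1}\}$.*

If $r_i$ is independent of $\tilde Z_{i1}$, then $I_1=-E\psi'(r_i)\,E\tilde Z_{i1}\tilde Z_{i1}^T$, which is the formula printed by WSWZ. Corollary 1 is thus their theorem under the sampling premise that their argument uses.

That premise does not follow from the spatial model. To treat the model itself, put $G=W(I_n-\rho_0W)^{-1}$, $b=Q_2^Tg(U)$ and
$$
z=Q_2^T\big(G\{X\beta_0+g(U)\},\,X\big),
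$$
and assume the following.

**Assumption A4.** $W$ is nonrandom and nonnegative, with zero diagonal and unit row sums. Also $|\rho_0|<1$, and $\|W\|$ and $\|(I_n-\rho_0W)^{-1}\|$ are bounded.

**Assumption A5.** The errors are i.i.d. and independent of $(X,U)$. They have a fixed symmetric law with variance $\sigma^2\in(0,\infty)$ and $c=E\psi'(\epsilon_1)>0$. Either they are normal, and we put $P=Q$, or $\operatorname{rank}(Q-I_n)\le L$, and we put $P=I_n$. The last $N$ columns of $P$ form $P_2$.

**Assumption A6.** $L=O(n^{1/5})$ and $|b|^2=O_p(n^{1/5})$.

**Assumption A7.** $|z^Tb|+\|(Q_2-P_2)z\|_F=o_p(\sqrt n)$.

**Assumption A8.** $N^{-1}\sum_i\tilde Z_{i1}\tilde Z_{i1}^T\to_p\Sigma_{11}$, a positive definite matrix.

The norm bounds in A4 are automatic for symmetric $W$. The rank condition in A5 holds for Householder's algorithm, in which $Q$ is a product of at most $L$ reflections. A6 holds if $K\asymp n^{1/(2\nu+1)}$ with $\nu\ge2$ and the splines approximate $g$ uniformly to order $K^{-\nu}$. A8 is the analogue of Assumption 1 of WSWZ.

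A7 is an additional condition, involving only the design and not the errors. It is automatic when the errors are normal and $g$ lies in the spline space. Under A5 and A6, it also holds if each column of $z$ is $Q_2^T(h+\eta)$, where $h$ is a function of $U$ with $|Q_2^Th|=o_p(n^{2/5})$ and $\|E(\eta\eta^T\mid U)\|=O_p(1)$. Indeed, $h$ then contributes $o_p(n^{2/5}(1+|b|))$ and $\eta$ contributes $O_p(|b|+\sqrt L)$.

**Theorem 2 (Oracle property)** *Assume A1–A8, and put $I_1=-c\Sigma_{11}$ and $\Sigma_2=E\psi^2(\epsilon_1)\,\Sigma_{11}$.*

*(a) If $\rho_0\|W\|_F^2=o(\sqrt n)$, then a $\sqrt n$-consistent sequence of local maximizers exists, and every such sequence satisfies (1).*

*(b) If $W$ is symmetric and some sequence of local maximizers satisfies (1), then $\rho_0\|W\|_F^2=o(\sqrt n)$.*

The condition in (a) always holds when $\rho_0=0$. For equal weights within districts of size $m$, we have $\|W\|_F^2=n/(m-1)$. When $\rho_0\ne0$, the condition then reads $m/\sqrt n\to\infty$, a many-neighbour regime of the kind studied by Lee (2002).

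## 4 A counterexample

We take the weights and covariates from the simulations of WSWZ:

- $n=5R$, $W=I_R\otimes(\mathbf 1_5\mathbf 1_5^T-I_5)/4$, $\rho_0=1/2$, $\beta_0=(1.5,3,2,2.5,0,\dots,0)^T$ and $g=0$.
- $X_i\sim\mathcal N_p(0,I_p)$, $U_i\sim U[0,1]$ and $\epsilon_i\sim\mathcal N(0,1)$, all independent.
- The splines are cubic with $\lfloor n^{1/5}\rfloor$ equally spaced knots, and $\gamma_n=\gamma_0=6$.
- The penalty is $p_j(t)=\lambda_jt$, with $\lambda_j=1/n$ for active $j$ and $\lambda_j=n$ otherwise.

**Theorem 3** *This model satisfies the hypotheses of Theorem 2 of WSWZ, but no sequence of local maximizers is consistent. Hence Theorems 1 and 2 of WSWZ are false as stated.*

The result covers the global maximizer. The proof of inconsistency also applies to any data-driven $\lambda_j$, provided the weight on $\rho$ tends to zero in probability.

## 5 Conclusion

Once the score and Hessian at the true parameter are controlled, one maximization over a ball gives the oracle property of the penalized ESL estimator. In the spatial model the score carries a bias proportional to $\operatorname{tr}G$, which is why the published theorem fails. Under A1–A8 and for symmetric weights, Theorem 2 identifies exactly when its conclusion holds. That theorem does not cover skewed errors or errors of infinite variance, and we do not claim necessity for nonsymmetric weights.

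## Appendix

Throughout, $C$ denotes a constant independent of $n$.

**Proof of Theorem 1** Let $V(u)=\ell(\theta_0+u/\sqrt N)$. The gradient of its unpenalized part is
$$
\Psi(u)=N^{-1/2}\sum_i\psi_{\gamma_n}(r_i-\tilde Z_i^Tu/\sqrt N)\,\tilde Z_i .
$$
The function $\psi''$ is bounded, and so is $\partial\psi_\gamma/\partial\gamma$ for $\gamma$ near $\gamma_0$. By A1 and A2, with probability tending to one and for all $u$,
$$
|\Psi(u)-T_n+H_nu|\le C\frac{|\gamma_n-\gamma_0|}{\sqrt N}\sum_i|\tilde Z_i|+C\frac{|u|^2}{N^{3/2}}\sum_i|\tilde Z_i|^3=(1+|u|^2)\,o_p(1).\tag{2}
$$
A1 also gives $H_n=O_p(1)$.

Put $u^*=(H^{-1}T_{n1},0)$. Let $\hat u$ be either a measurable maximizer of $V$ on the closed unit ball centred at $u^*$, or $\sqrt N(\hat\theta_n-\theta_0)$ for a $\sqrt n$-consistent sequence of local maximizers. In both cases $\hat u=O_p(1)$, so $\Psi(\hat u)=O_p(1)$. In both cases, with probability tending to one, *a small move that brings $\hat u$ closer to $u^*$ cannot increase $V$*. We test two such moves.

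If an inactive coordinate $\hat u_j$ is nonzero, moving it towards zero changes $V$ at a rate of at least
$$
\sqrt N\,p_j'(|\hat u_j|/\sqrt N)-|\Psi_j(\hat u)| .
$$
By A3 this rate is positive outside an event of vanishing probability. Hence $P(\hat u_2=0)\to1$.

Next move $\hat u_1$ in the direction $\delta=u_1^*-\hat u_1$. By (2), A3 and $\hat u_2=0$, the rate of change is
$$
\delta^T\{T_{n1}-H\hat u_1+o_p(1)\}=\delta^TH\delta+|\delta|\,o_p(1).
$$
It cannot be positive, so $\delta=o_p(1)$.

This proves both displayed conclusions. It also shows that, with probability tending to one, the maximizer over the ball is interior and hence a local maximizer. □

**Proof of Corollary 1** The central limit theorem gives $T_n=O_p(1)$ and $T_{n1}\to_d\mathcal N(0,\Sigma_2)$. The law of large numbers gives $H_{n,11}\to_p-I_1$. Apply Theorem 1. □

We now prepare for Theorems 2 and 3. In Lemmas 1–3 and the next paragraph, moments are conditional on $(X,U)$.

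By A5, the entries of $\xi=P^T\epsilon$ are i.i.d. with the law of $\epsilon_1$. Since $WY=G\{X\beta_0+g(U)+\epsilon\}$,
$$
\tilde Z_i=z_i+v_ie_\rho,\qquad r_i=\xi_i+d_i,
$$
where
$$
v=A\xi,\qquad A=Q_2^TGP,\qquad d=b+(Q_2-P_2)^T\epsilon .
$$
By A4, $\|A\|\le C$ and $\|A\|_F\le C\|W\|_F\le C\sqrt n$. By A1 and Jensen's inequality, $\sum_i|z_i|^3=O_p(n)$. The matrix $Q_2-P_2$ has rank at most $L$ and norm at most 2. Thus $d$ lies in a subspace $\mathcal V$ of dimension at most $L+1$ determined by $U$, and A6 and A7 give
$$
|d|^2=O_p(n^{1/5}),\qquad z^Td=o_p(\sqrt n).\tag{3}
$$

**Lemma 1** *Assume A4 and A5. Let $f$ be bounded and let $a\in\mathbb R^N$ be determined by $(X,U)$. Then $\sum_ia_if(\xi_i)v_i$ has mean $E\{\epsilon_1f(\epsilon_1)\}\sum_ia_iA_{ii}$ and variance at most*
$$
C\sum_{i,k}a_i^2A_{ik}^2+C\{Ef(\epsilon_1)\}^2|a|^2 .
$$

*Proof* Put $f_0=f-Ef(\epsilon_1)$. The sum equals
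$$
Ef(\epsilon_1)\,a^TA\xi+\sum_{i,k}a_iA_{ik}f_0(\xi_i)\xi_k .
$$
The first term is centred, and $\operatorname{Var}(a^TA\xi)\le C|a|^2$. The products $f_0(\xi_i)\xi_k$ have bounded variances and are centred when $i\ne k$. Two of them are uncorrelated unless their index sets $\{i,k\}$ coincide. □

**Lemma 2** *Assume A1 and A4–A7, and put $\kappa=E\epsilon_1\psi(\epsilon_1)>0$. Then*
$$
T_n=N^{-1/2}\sum_i\psi(\xi_i)z_i+\frac{\kappa\operatorname{tr}G+O_p(\|W\|_F)}{\sqrt N}\,e_\rho+o_p(1),\tag{4}
$$
*and the first term on the right is $O_p(1)$.*

*Proof* We first replace $r_i$ by $\xi_i$. Since $\psi'$ is bounded and Lipschitz,
$$
|\psi(r_i)-\psi(\xi_i)-\psi'(\xi_i)d_i|\le C\min(|d_i|,d_i^2)\le C|d_i|^{4/3}.
$$
By Hölder's inequality and (3),
$$
\sum_i|d_i|^{4/3}|\tilde Z_i|\le|d|^{4/3}\Big(\sum_i|\tilde Z_i|^3\Big)^{1/3}=O_p(n^{7/15}).
$$

For the linear term, fix a coordinate $j$ and put $y_i=\psi'(\xi_i)\tilde Z_{ij}-cz_{ij}$. Then
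$$
\sum_i\psi'(\xi_i)d_i\tilde Z_{ij}=c(z^Td)_j+d^Ty .
$$
Here $y_i=\{\psi'(\xi_i)-c\}z_{ij}$, plus $\psi'(\xi_i)v_i$ if $j$ is the coordinate $\rho$. Symmetry gives $E\epsilon_1\psi'(\epsilon_1)=0$. So for a unit vector $a$ determined by $U$, Lemma 1 yields
$$
E(a^Ty)^2\le C\Big(1+\sum_ia_i^2|z_i|^2\Big).
$$
Let $\Pi$ be the orthogonal projection onto $\mathcal V$, so that $0\le\Pi_{ii}\le1$ and $\sum_i\Pi_{ii}\le L+1$. Summing over an orthonormal basis of $\mathcal V$ and using Hölder's inequality, we get
$$
E|\Pi y|^2\le C(L+1)+C(L+1)^{1/3}\Big(\sum_i|z_i|^3\Big)^{2/3}=O_p(n^{11/15}).
$$
Hence $|d^Ty|\le|d|\,|\Pi y|=O_p(n^{7/15})$. Together with (3), this shows that
$$
T_n=N^{-1/2}\sum_i\psi(\xi_i)z_i+e_\rho N^{-1/2}\sum_i\psi(\xi_i)v_i+o_p(1).
$$

As $E\psi(\epsilon_1)=0$, the first sum is centred with variance $O_p(n)$. By Lemma 1, the second is $\kappa\sum_iA_{ii}+O_p(\|W\|_F)$. Finally,
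$$
\sum_iA_{ii}=\operatorname{tr}(GP_2Q_2^T)=\operatorname{tr}G+O(L),
$$
because $P_2Q_2^T-I_n$ has rank at most $2L$ and norm at most 2. Since $L=o(\sqrt n)$, (4) follows. □

**Lemma 3** *Assume A1, A4–A8 and $\rho_0\|W\|_F^2=o(n)$. Then $H_{n,11}\to_pc\Sigma_{11}$ and $N^{-1/2}\sum_i\psi(\xi_i)z_{i1}\to_d\mathcal N(0,\Sigma_2)$, with $\Sigma_2$ as in Theorem 2.*

*Proof* If $\rho_0=0$, then $\tilde Z_{i1}=z_{i1}$. Otherwise $E|v|^2\le C\|W\|_F^2=o(n)$. In either case, the Cauchy–Schwarz inequality lets us replace $\tilde Z_{i1}$ by $z_{i1}$ in A8 and in $H_{n,11}$.

Since $|\psi'(r_i)-\psi'(\xi_i)|\le C|d_i|^{2/3}$, replacing $r_i$ by $\xi_i$ in $H_{n,11}$ then costs at most
$$
C(|d|^2/N)^{1/3}\Big(N^{-1}\sum_i|z_i|^3\Big)^{2/3}=o_p(1).
$$
The resulting matrix has mean $cN^{-1}\sum_iz_{i1}z_{i1}^T\to_pc\Sigma_{11}$. Its entries have variance at most
$$
CN^{-2}\sum_i|z_i|^4\le CN^{-2}\Big(\sum_i|z_i|^3\Big)^{4/3}=o_p(1).
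$$
This proves the first claim. The second is Lyapunov's theorem, applied conditionally, since $N^{-3/2}\sum_i|z_i|^3=o_p(1)$. □

**Proof of Theorem 2(a)** From $G=W+\rho_0WG$ and $\operatorname{tr}W=0$ we obtain
$$
\operatorname{tr}G=\rho_0\operatorname{tr}(WG),\qquad |\operatorname{tr}G|\le C|\rho_0|\,\|W\|_F^2=o(\sqrt n).\tag{5}
$$
So $T_n=O_p(1)$ by (4). If $\rho_0=0$, the $e_\rho$ term of (4) lies in the inactive block. If $\rho_0\ne0$, it is $o_p(1)$. Lemma 3 now gives $T_{n1}\to_d\mathcal N(0,\Sigma_2)$ and $H_{n,11}\to_p-I_1$. Apply Theorem 1. □

**Proof of Theorem 2(b)** We may assume $\rho_0\ne0$. The eigenvalues $\omega_k$ of $W$ lie in $[-1,1]$, so the identity in (5) gives
$$
|\operatorname{tr}G|=|\rho_0|\sum_k\frac{\omega_k^2}{1-\rho_0\omega_k}\ge\frac{|\rho_0|}2\|W\|_F^2 .\tag{6}
$$
A sequence satisfying (1) is $\sqrt n$-consistent. With probability tending to one, it has $\hat\rho\neq0$ and hence $\partial\ell(\hat\theta_n)/\partial\rho=0$. By (2) and A3, $e_\rho^TT_n=O_p(1)$. Then (4) forces $\operatorname{tr}G=O(\sqrt n)$, so $T_n=O_p(1)$, and (6) gives $\|W\|_F^2=O(\sqrt n)$.

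Lemma 3 and Theorem 1 therefore apply. Identifying $e_\rho$ with its active block, we get
$$
-\sqrt N\,I_1(\hat\theta_{n1}-\theta_{01})=N^{-1/2}\sum_i\psi(\xi_i)z_{i1}+\frac{\kappa\operatorname{tr}G}{\sqrt N}\,e_\rho+o_p(1).
$$
The left side and the first term on the right both converge to $\mathcal N(0,\Sigma_2)$. The nonrandom shift must therefore tend to zero, and (6) completes the proof. □

**Proof of Theorem 3** The symmetric matrix $G$ has eigenvalues $2$ and $-2/9$, with multiplicities $R$ and $4R$. Thus $\operatorname{tr}G=2n/9$.

*The hypotheses hold.* Assumptions 2–9 of WSWZ and their conditions on $K$ and $\gamma_n$ are met directly:

- $|\rho_0|<1$, and $W$, $I_n-\rho_0W$ and its inverse have bounded absolute row and column sums.
- $g$ is smooth, the knots are equally spaced with $K\asymp n^{1/5}$, and $\gamma_n=\gamma_0$.
- The penalty is linear, with $\sqrt n\lambda_j\to0$ for active $j$ and $\lambda_j\to\infty$ otherwise.

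Also, $S$ has full column rank with probability tending to one.

The remaining hypotheses are that $E|\tilde Z_i|^3$ is finite and that $E\tilde Z_i\tilde Z_i^T$ and $E\psi'(r_i)\tilde Z_i\tilde Z_i^T$ are positive definite. We verify them uniformly in $i$, $n$ and $U$. They therefore hold whether the expectations refer to one row or to an average of rows.

Condition on $U$, and let $q$ be the column of $Q_2$ that produces row $i$. Write $Gq=\alpha q+h$ with $h\perp q$. Then $|\alpha|\le2$ and $4/81\le\alpha^2+|h|^2\le4$. The variables
$$
r_i=q^T\epsilon,\qquad \tilde X_i=X^Tq,\qquad \zeta=h^T(X\beta_0+\epsilon)
$$
are independent and centred normal, and
$$
\tilde Z_i=\big(\alpha r_i+\alpha\tilde X_i^T\beta_0+\zeta,\ \tilde X_i^T\big)^T .
$$
In particular the third moments are bounded. For $t=(x,y^T)^T$ with $x$ scalar, and for $f=1$ or $f=\psi'$,
$$
Ef(r_i)(t^T\tilde Z_i)^2=x^2\alpha^2Er_i^2f(r_i)+Ef(r_i)\big\{|x\alpha\beta_0+y|^2+x^2|h|^2(1+|\beta_0|^2)\big\}.
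$$
With $\gamma_0=6$, Gaussian integration gives
$$
E\psi'(r_i)=\tfrac13(3/4)^{3/2}>0,\qquad Er_i^2\psi'(r_i)=\tfrac1{12}(3/4)^{3/2}>0 .
$$
Both quadratic forms are therefore at least a fixed positive multiple of $x^2+|x\alpha\beta_0+y|^2$. Since $|\alpha|\le 2$, they are at least a fixed positive multiple of $|t|^2$.

*Consistency fails.* Here $b=0$ and $P=Q$, so A1 and A4–A7 hold. Lemma 2 gives
$$
N^{-1/2}e_\rho^TT_n\to_p2\kappa/9>0 .
$$
Suppose that a sequence of local maximizers satisfies $\hat\theta_n\to_p\theta_0$. Then $\hat\rho>0$ with probability tending to one. On that event, since $\psi$ is Lipschitz,
$$
0=\frac1N\frac{\partial\ell(\hat\theta_n)}{\partial\rho}=N^{-1/2}e_\rho^TT_n+O\Big(|\hat\theta_n-\theta_0|\,N^{-1}\sum_i|\tilde Z_i|^2\Big)-\lambda_\rho ,
$$
where $\lambda_\rho$ is the penalty weight on $\rho$. The right side tends in probability to $2\kappa/9$, a contradiction.

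Theorem 1 of WSWZ asserts that a consistent local maximizer exists. Their Theorem 2 also implies consistency, because its matrix $I_1=-c\,E\tilde Z_{i1}\tilde Z_{i1}^T$ is uniformly nonsingular here. Both theorems therefore fail. □
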